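# The Limits of Root-n Lack-of-Fit Testing in Sparse Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lack-of-fit tests for the central mean subspace can detect departures of order $n^{-1/2}$ once the active covariates have been found. We determine how much of this power survives when the size must be controlled without sure screening. Under the null hypothesis, a bounded response has conditional mean $m(\beta^T\mathbf x)$, where $m$ is $t$-Hölder on $\mathbb R^d$, at most $s$ of the $p$ rows of $\beta$ are nonzero, and the covariate distribution is arbitrary. Power is evaluated at smooth local alternatives with standard normal covariates. Let $L=s\log p=o(n)$ and $p\ge\max(n,s^4)$. For $t\ne d/4$, the smallest detectable departure has worst-case order exactly
$$n^{-1/2}+L/n+(L^{1/2}/n)^{4t/\{d+\max(4t,d)\}}.$$
Root-$n$ detection is available for all these alternatives if and only if $L=O\{\min(n^{1/2},n^{1-d/(4t)})\}$. The worst case occurs near a constant regression function. Near a nondegenerate link, we find the critical exponent of $L$ when $d\le4$ and $t>d/4$. The lower bounds apply to every test. The matching tests are tailored to the alternative and are not computationally efficient.

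*Key words and phrases:* Central mean subspace, lack-of-fit test, lower bound, power envelope, ultrahigh dimensionality.

## 1. Introduction

Consider a scalar response $Y$ and covariates $\mathbf x\in\mathbb R^p$. The central mean subspace of Cook and Li (2002) has dimension at most $d$ when
$$H_0:\quad E(Y\mid\mathbf x)=m(\beta^T\mathbf x)\ \text{ for some link } m \text{ and some } p\times d \text{ matrix }\beta.\tag{1.1}$$
Zhang, Zhong and Zhu (2020) introduced the LOFTS procedure for testing (1.1) with sparse $\beta$. It screens the covariates on one half of the sample and tests on the other. Their theory gives power against departures of order $n^{-1/2}$. It assumes that screening retains every active covariate, and its bandwidth condition requires the link to have smoothness $t>d$. We ask how far these requirements can be relaxed by any procedure.

Checks for single-index models were developed by Xia et al. (2004) and Guo, Wang and Zhu (2016). Shah and Bühlmann (2018) and Tan, Tang and Zhu (2026) treated high dimensional parametric null models. Lee and Zhang (2026) obtained root-$n$ local power for testing conditional mean independence given specified variables. For index models, Huang, Tian and Lin (2023) and Serdyukova (2026) gave lower bounds for estimation. Shah and Peters (2020) showed that uniformly valid conditional independence tests are powerless unless the null is restricted.

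Two obstacles to root-$n$ inference are known from related problems. In sparse linear regression, an unknown design covariance costs $L/n$, where $L=s\log p$ (Cai and Guo, 2017; see also Xie and Huang, 2026). For functionals of two $t$-smooth nuisance functions on $\mathbb R^d$, there is a lower bound $n^{-4t/(4t+d)}$ (Robins et al., 2009, building on Birgé and Massart, 1995). Adding the two would suggest that $t>d/4$ and $L=O(n^{1/2})$ suffice here.

We show that they do not, because dimension and roughness also enter through a product. For $t>d/4$ the product term is $L^{2t/(4t+d)}n^{-4t/(4t+d)}$, and it can exceed $n^{-1/2}$ when both known terms are negligible. To our knowledge, this term and the resulting thresholds are new for this problem. We also prove that there is no further obstacle. In particular, $t\ge d/2$ and $L=O(n^{1/2})$ permit root-$n$ detection of our alternatives, with no condition on signal strength or on the covariate distribution under the null.

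Section 2 sets up the problem and a benchmark test. Section 3 gives the exact rate, and Section 4 treats nondegenerate links. The conditions and all proofs follow.

We write $Pf=\int f\,dP$, and $P_n$ for the empirical measure. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the $L^2$ norm under the alternative. The $j$th largest singular value is $\sigma_j$. Constants in $\lesssim$ do not depend on $n,p,s$ or the null law. We put $\eta=(L/n)^{1/2}$.

## 2. The Testing Problem

### 2.1 The Power Envelope

We observe $n$ independent copies of $(\mathbf x,Y)\in\mathbb R^p\times[-M,M]$. The null class $\mathcal N_n$ contains every law satisfying (1.1) with $m$ in the Hölder ball $\mathcal H(t,M)$, $\beta^T\beta=I_d$, and at most $s$ nonzero rows in $\beta$.

Fix $k>d$ and $\mathcal A=\{1,\dots,k\}$. Let $\beta_0$ have $d$ fixed orthonormal columns supported on $\mathcal A$, and put $U_0=\beta_0^T\mathbf x$. The alternative $Q_c$ is
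$$\mathbf x\sim N(0,I_p),\qquad Y=f_c(\mathbf x)+\varepsilon,\qquad f_c(\mathbf x)=m_0(U_0)+c\,g(\mathbf x_{\mathcal A}).\tag{2.1}$$
Here $m_0$ and $g$ are smooth and bounded, and $\varepsilon$ is bounded independent noise. We single out two families.

* The alternative is **flat** if $m_0=0$ and the gradients of $g$ span more than $d$ dimensions.
* It is **regular** if $\nabla m_0\neq0$ almost everywhere, the $d$ partial derivatives of $m_0$ are linearly independent, and $g$ is not a function of $U_0$ alone.

For a fixed $\alpha\in(0,1)$, the power envelope is
$$\pi_n(c)=\sup\Big\{Q_c^nT:\ T\text{ is a randomized test},\ \sup_{P\in\mathcal N_n}P^nT\le\alpha\Big\}.$$
The alternative is **root-$n$ detectable** if $\pi_n(c_n)\to1$ whenever $c_n\to0$ and $n^{1/2}c_n\to\infty$.

We call $Q_{c_n}$ **hidden** if some mixture of the laws $P^n$, $P\in\mathcal N_n$, is within $o(1)$ of $Q_{c_n}^n$ in total variation. The size of every test is then at least its power minus $o(1)$, so $\pi_n(c_n)\to\alpha$.

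### 2.2 A Benchmark Test

For a vector $\psi$ of smooth compactly supported functions of $\mathbf x_{\mathcal A}$, define
$$\Psi=\mathbf x_{\mathcal A}\psi^T-\nabla\psi^T,\qquad J(f)=E\{f(\mathbf x)\Psi\},\quad \mathbf x\sim N(0,I_p).$$
For smooth $f$, Stein's identity gives $J(f)=E(\nabla_{\mathcal A}f\,\psi^T)$, a matrix of weighted average derivatives as in Hristache et al. (2001). If $f$ is constant along $v\in\mathbb R^k$, integration along $v$ gives $v^TJ(f)=0$. Hence
$$\operatorname{rank}J\{m(\beta^T\cdot)\}\le d.\tag{2.2}$$
Condition (C4) says that the departure is of first order: $\sigma_{d+1}\{J(f_c)\}\ge\kappa c$ for some $\psi$ and $\kappa>0$. Both families satisfy it.

Property (2.2) uses normality, which may fail under the null. The test therefore also compares the data with $Q_c$ along every candidate index.

**Algorithm 1. The Benchmark Test**

*Step 1.* Form a fine net of the $s$-sparse orthonormal matrices $\beta$.

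*Step 2.* For each $\beta$ in the net, bin $\beta^T\mathbf x$ at dyadic resolutions and run the checks of Section S4.

*Step 3.* Reject $H_0$ if all checks pass and $|P_n\{(Y-f_c)\Psi\}|\le\kappa c/2$.

REMARK 1: The test uses $Q_c$ and enumerates $e^{O(L)}$ matrices. Its purpose is to show that the lower bounds cannot be raised.

## 3. Theoretical Properties

Define
$$r_n=n^{-1/2}+L/n+(L^{1/2}/n)^{4t/\{d+\max(4t,d)\}}.$$
Conditions (C1)–(C4) in the Appendix formalize the setting above. They include $p\ge\max(n,s^4)$ and $L=o(n)$.

**Theorem 1.** *Assume (C1)–(C3) and let the alternative be flat. If $c_n=o(r_n)$, then $Q_{c_n}$ is hidden.*

**Theorem 2.** *Assume (C1)–(C4) and $t\ne d/4$. If $c_n\to0$ and $c_n/r_n\to\infty$, then $\pi_n(c_n)\to1$. For $t=d/4$, the same holds with $r_n\log n$ in place of $r_n$.*

Since $L\to\infty$, we have $r_n=O(n^{-1/2})$ exactly when
$$s\log p=O\big\{\min\big(n^{1/2},\,n^{1-d/(4t)}\big)\big\},\tag{3.1}$$
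and this forces $t>d/4$. If (3.1) fails, then $n^{1/2}r_n\to\infty$ along a subsequence. The two theorems therefore give the following.

**Corollary 1.** *Assume (C1)–(C3). If (3.1) holds, every alternative satisfying (C4) is root-$n$ detectable. If it fails, no flat alternative is.*

REMARK 2: The whole loss relative to $n^{-1/2}$ comes from not knowing the covariate law. If the null also required $\mathbf x\sim N(0,I_p)$, Step 3 without the checks would give root-$n$ detection for all $t,s,p$. Yet the null laws in our lower bounds have covariate densities whose ratios to the normal density tend to one uniformly.

REMARK 3: Take $d=3$, a Lipschitz link and $L=n^{2/5}$. The two known terms are $n^{-3/5}$ and $n^{-4/7}$, both of smaller order than $n^{-1/2}$. The true worst-case rate is $n^{-16/35}$.

## 4. An Extension: Regular Alternatives

At a regular alternative the data locate the index space to within about $\eta$, which leaves the null less freedom. The interaction persists, but its exponent can change. Put
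$$\ell_*=\min\Big\{\frac12,\ \frac{4t-d}{4t-d+\min(d,2)}\Big\}.$$

**Theorem 3.** *Assume (C1)–(C3), $d\le4$, $t>d/4$ and $L=n^{\ell+o(1)}$ with $0<\ell<1$. Let the alternative be regular.*

*(i) If $\ell<\ell_*$, it is root-$n$ detectable.*

*(ii) If $\ell>\ell_*$, then $Q_{Cn^{-1/2}}$ is hidden for every $C>0$.*

Table 1: Critical exponents of $s\log p$ for root-$n$ detection.

| $(d,t)$ | $(1,1/3)$ | $(2,3/4)$ | $(2,1)$ | $(3,1)$ | $(4,3/2)$ |
|---|---|---|---|---|---|
| flat | 1/4 | 1/3 | 1/2 | 1/4 | 1/3 |
| regular | 1/4 | 1/3 | 1/2 | 1/3 | 1/2 |

The two exponents agree whenever $d\le2$. We do not determine the regular exponent for $d\ge5$.

REMARK 4: Part (ii) applies even when every covariate in $\mathcal A$ is strong and easily screened. Any test with asymptotic power above $\alpha$ at such an alternative has worst-case size above $\alpha$ over $\mathcal N_n$. This does not contradict Zhang, Zhong and Zhu (2020), who assume sure screening under the null. Our null laws contain additional weak active covariates.

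## Appendix: Regularity Conditions

(C1) *(The Dimensions)* The numbers $d,k,t$ are fixed, $s\ge k+d$, $p\ge\max(n,s^4)$ and $L=s\log p=o(n)$.

(C2) *(The Alternative)* The fixed functions $m_0,g$ and all their derivatives are bounded. The error is bounded and independent of $\mathbf x$. Its law is fixed, with mean zero and variance $\sigma^2>0$.

(C3) *(The Null Links)* Let $q=\lceil t\rceil-1$. Functions in $\mathcal H(t,M)$ have partial derivatives of orders $0,\dots,q$ bounded by $M$, and those of order $q$ are $(t-q)$-Hölder with constant $M$. The fixed number $M$ is sufficiently large in terms of $m_0,g,t,d$ and the error law.

(C4) *(The Departure)* For some $\psi$ and $\kappa>0$, $\sigma_{d+1}\{J(f_c)\}\ge\kappa c$ for all small $c>0$.

To verify (C4) in the flat case, choose $\psi$ dual, under the normal law, to $d+1$ linearly independent directional derivatives of $g$.

In the regular case, choose a unit vector $v\perp\beta_0$ with $\partial_vg\not\equiv0$. As $g$ is bounded, $\partial_vg$ is not a function of $U_0$. We may thus take $\psi$ dual to $\partial_1m_0(U_0),\dots,\partial_dm_0(U_0),\partial_vg$. The bounded matrix $(\beta_0,v)^TJ(f_c)$ then has determinant $c+O(c^2)$, which gives (C4). With this choice $J(f_0)=(\beta_0,0)$, where vectors in $\mathbb R^k$ are padded with zeros when needed.

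## Supplementary Material: Proofs

Throughout, $c=c_n$, $Q=Q_c$, and $n$ is large.

### S1. Mixtures of Null Laws

We use the second moment method (Ingster and Suslina, 2003). Perturbing the regression and the design together follows Robins et al. (2009) and Cai and Guo (2017). Here the rough perturbation is also placed along a random sparse index, which allows it to be larger.

Let $e=\varepsilon/\sigma^2$. For functions $f,w$ of $\mathbf x$ with $Qw=0$ and $\|w\|_\infty\to0$, put
$$\Lambda=(1+w)\{1+e(f-f_c)\}.\tag{S.1}$$
If $\|f-f_c\|_\infty\to0$, this is the $Q$-density of a law with covariate density ratio $1+w$ and regression function $f$.

For random $\Lambda$, let primes denote an independent copy and put $I=Q\{(\Lambda-1)(\Lambda'-1)\}$. The mixture likelihood ratio of the sample has mean one and second moment $E(1+I)^n$. To show that $Q$ is hidden, it suffices to prove
$$\limsup E(1+I)^n\le1.\tag{S.2}$$

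Take $d$ disjoint blocks of $\lfloor(p-k)/d\rfloor$ coordinates outside $\mathcal A$, and let $s_0=\lfloor(s-k)/d\rfloor\asymp s$. Column $j$ of $\Gamma$ is $s_0^{-1/2}$ times the indicator of a uniformly random $s_0$-subset of block $j$, independently over $j$. Put $V=\Gamma^T\mathbf x$.

Let $Z$ be the total overlap of the supports of $\Gamma$ and $\Gamma'$. Comparing the hypergeometric and binomial moment generating functions gives
$$Ep^{Z/4}\le\exp(Cs^2p^{-3/4})\to1,\qquad \Pr(Z>s_0/2)\le e^{-c_0L}\tag{S.3}$$
for some $c_0>0$. Call $(\Gamma,\Gamma')$ *far* if $Z\le s_0/2$. The cross-covariance of $V$ and $V'$ is diagonal with entries in $[0,Z/s_0]$. Hermite expansion therefore gives, for fixed $\Gamma,\Gamma'$,
$$\operatorname{cov}\{F(V),F(V')\}\le(Z/s_0)\operatorname{var}F(V).\tag{S.4}$$

**Lemma 1.** *Suppose $\Lambda$ is a nonrandom function of $(\mathbf x_{\mathcal A},\varepsilon,V)$ with $\|E_Q(\Lambda-1\mid\mathbf x_{\mathcal A},\varepsilon)\|^2=o(1/n)$ and $\|\Lambda-1\|^2=o(L/n)$. Then (S.2) holds.*

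*Proof.* Applying (S.4) conditionally on $(\mathbf x_{\mathcal A},\varepsilon)$ gives $nI\le o(1)+o(\log p)Z$. Now use (S.3). ∎

### S2. Proof of Theorem 1

By passing to subsequences, we may assume that the same term of $r_n$ is always the largest. If it is $n^{-1/2}$, apply Lemma 1 with $w=f=0$.

Otherwise, center $g$ and move the constant $cQg$ into $m_0$. Take
$$\beta=\Gamma,\qquad f=m_0+a\xi(V),\qquad w=bg\xi(V),\qquad ab=c.$$
Independence gives $Qw=0$. Expanding (S.1),
$$\Lambda-1=\xi H_1+(\xi^2-1)H_2,\qquad H_1=bg+e(a-bcg^2),\quad H_2=ceg.\tag{S.5}$$

If $L/n$ is the largest term, take $a=b=c^{1/2}$ and $\xi(V)=\sin V_1/\|\sin V_1\|$. The conditional mean in Lemma 1 vanishes, and $\|\Lambda-1\|^2\lesssim c=o(L/n)$.

Suppose the third term is the largest. Choose

* $\delta=(L/n^2)^{1/(4t+d)}$ and $a=b=c^{1/2}$ if $t\ge d/4$;
* $\delta=(L/n^2)^{1/d}$, $a=\delta^t$ and $b=c/a$ if $t<d/4$.

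With $B=a+b$, both choices give
$$a\le\delta^t,\qquad B\to0,\qquad n^2B^4\delta^d=o(L),\qquad nB^2\delta^d\to0.\tag{S.6}$$
In the first case, the last relation uses $n\delta^{2t+d}=L/(n\delta^{2t})\le1$.

Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi(u-j)^2=1$. For independent random signs $\lambda_j$, set
$$\xi(u)=\sum_j\lambda_j\varphi(u/\delta-j).\tag{S.7}$$
The link belongs to $\mathcal H(t,M)$ because $a\le\delta^t$.

The function $\xi^2-1$ involves only products $\lambda_j\lambda_l$ with $j\neq l$ adjacent. Classify the terms of (S.5) by $j$ modulo 3 and, for products, by $l-j$. This writes $\Lambda-1$ as a bounded number of sums $\sum_j\epsilon_jF_j$. Within each sum, the $\epsilon_j$ are independent signs, $|F_j|\lesssim B$, and the $F_j$ are supported on events $\{V\in C_j\}$ for disjoint cubes $C_j$ of side $2\delta$.

Given $\Gamma,\Gamma'$, it follows that $I$ is a sum of boundedly many bilinear forms $\epsilon^TG\epsilon'$ with
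$$|G_{jl}|\lesssim B^2Q(V\in C_j,V'\in C_l').$$
Row and column sums give $\|G\|_{\rm op}\lesssim B^2\delta^d$. Also $|G|^2\lesssim B^4\max_{j,l}Q(V\in C_j,V'\in C'_l)$. This is always $O(B^4\delta^d)$. For far pairs it is $O(B^4\delta^{2d})$, because $(V,V')$ then has a uniformly bounded density.

Comparing the signs with normal variables twice shows that, if $\|A\|_{\rm op}\le1/2$,
$$E\exp(\epsilon^TA\epsilon')\le\det(I-A^TA)^{-1/2}\le\exp(|A|^2),$$
where $I$ inside the determinant is the identity. By Hölder's inequality and (S.6), $E(e^{nI}\mid\Gamma,\Gamma')$ is at most $e^{o(1)}$ for far pairs and at most $e^{o(L)}$ for all pairs. With (S.3), this proves (S.2). ∎

### S3. Proof of Theorem 3(ii)

Here $c=Cn^{-1/2}$. For a sequence $\tau$ with $n\tau^4\to0$, take
$$\beta=(1-\tau^2)^{1/2}\beta_0+\tau\Gamma,\qquad U=\beta^T\mathbf x,\qquad\zeta=m_0(U)-m_0(U_0).$$
The matrix $\beta$ is orthonormal and $s$-sparse. Taylor's formula gives
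$$|\zeta|\lesssim\tau(|U_0|+|V|),\qquad\zeta=\tau\nabla m_0(U_0)^TV+O\{\tau^2(1+|U_0|^2+|V|^2)\}.\tag{S.8}$$

In both constructions below, $f-f_c=\zeta+o(1)$ uniformly. Thus $\Lambda$ is bounded, and it is positive outside $\{|\zeta|>\tau^{1/2}\}$, a set of probability $o(1/n)$. On this set we define the null law by $Y=f+\varepsilon$, keeping the covariate density ratio $1+w$. The resulting law is within $o(1/n)$ of the signed measure $\Lambda\,dQ$ in total variation. Their $n$-fold products are then within $o(1)$, so (S.2) still suffices.

*Case $\ell>1/2$.* Fix $0<\nu<(\ell-1/2)/2$, and put $\tau=n^{-1/4-\nu}$ and $b=c/\tau$. Let $\chi(V)$ have entries $\sin V_j/E(V_j\sin V_j)$. Take
$$f=m_0(U),\qquad w=\frac{b\,g\,\nabla m_0(U_0)^T\chi(V)}{|\nabla m_0(U_0)|^2+1/\log n}.$$
Then $E_Q(w\mid\mathbf x_{\mathcal A})=0$ and $\|w\|_\infty^2+\|\Lambda-1\|^2\lesssim b^2\log n=o(L/n)$. By (S.8),
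$$E_Q(\Lambda-1\mid\mathbf x_{\mathcal A},\varepsilon)=-\frac{ceg}{1+|\nabla m_0(U_0)|^2\log n}+O\{\tau^2(1+|U_0|^2)\}.$$
Its norm is $o(n^{-1/2})$ by dominated convergence. Lemma 1 applies.

*Case $\ell_*<\ell\le1/2$.* Here $\ell_*<1/2$, so $t<d/2$. Choose $\ell'\in(\ell_*,\ell)$ and put
$$\tau=n^{(\ell'-1)/2},\qquad\delta=n^{-1/\{4t-d+\min(d,2)\}},\qquad a=\delta^t/\log n,\qquad b=c/a.$$
Since $\delta^{2t}\le n^{-1/2}$, we have $a\lesssim b$. Since $d\le4$ and $t>d/4$ imply $2t>d-\min(d,2)$, we have $b\to0$. Moreover,
$$n^2b^4\delta^d\asymp n^{\ell_*}\log^4n=o(L),\qquad nb^2\delta^d\asymp\delta^{d-2t}\log^2n\to0,\tag{S.9}$$
while $n\tau^2=o(L)$ and $\delta/\tau\le n^{-(\ell'-\ell_*)/2}$. Fix $N$ with $(\delta/\tau)^N=o(1/n)$.

Move $cE(g\mid U_0)$ into $m_0$, so that $E(g\mid U_0)=0$. All derivative bounds are preserved. Define $\xi$ by (S.7), now with $\int\varphi^2=1$ and $\varphi=\partial_1^N\Phi$ for a smooth $\Phi$ supported in $(0,1)^d$. Take $f=m_0(U)+a\xi(U)$ and $w=bg\xi(U)$. Then $Qw=0$ and
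$$\Lambda-1=e\zeta+\xi\widetilde H_1+(\xi^2-1)H_2,\qquad\widetilde H_1=H_1+ebg\zeta=O(b).$$

For a far pair, condition on $(\mathbf x_{\mathcal A},\varepsilon,U')$ and on all signs. This fixes $\Lambda'$. The coordinates of $U$ remain independent and normal, with variances at least $3\tau^2/4$.

The function $\xi$ is $\delta^N$ times the $N$th derivative in $u_1$ of a bounded function. The function $\xi^2-1$ is $\delta$-periodic with mean zero, and its Fourier coefficients are absolutely summable. Integrate by parts $N$ times, treating each Fourier mode separately. This bounds the conditional means of $\xi\widetilde H_1$ and $(\xi^2-1)H_2$ by $O\{(\delta/\tau)^N\}$. Repeating the argument with the two copies exchanged gives
$$I=\sigma^{-2}Q(\zeta\zeta')+o(1/n)\le C_1(\tau^4+\tau^2Z/s_0)+o(1/n),$$
where the inequality uses (S.4) and (S.8). By (S.3), far pairs contribute at most $1+o(1)$ to (S.2).

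For the remaining pairs, apply the Cauchy–Schwarz inequality to the sample likelihoods averaged over the signs. It bounds $E\{(1+I)^n\mid\Gamma,\Gamma'\}$ by its value at $\Gamma'=\Gamma$.

As the bumps are disjoint, $\Lambda-1=F_*+\sum_j\lambda_jF_j$ with $F_*=e\zeta+(\xi^2-1)H_2$ free of the signs. The $F_j$ have disjoint supports, and
$$n\|F_*\|^2=o(L),\qquad\max_j\|F_j\|^2\lesssim b^2\delta^d,\qquad\sum_j\|F_j\|^2\lesssim b^2.$$
At $\Gamma'=\Gamma$,
$$I=\|F_*\|^2+\sum_j\big\{(\lambda_j+\lambda_j')Q(F_*F_j)+\lambda_j\lambda_j'\|F_j\|^2\big\}.$$
The summands are independent and centered. Hoeffding's lemma, Bessel's inequality and (S.9) give
$$\log Ee^{nI}\le n\|F_*\|^2\Big(1+4n\max_j\|F_j\|^2\Big)+n^2\sum_j\|F_j\|^4=o(L).$$
By (S.3), these pairs contribute $o(1)$. ∎

### S4. The Checks

A *check* for an inequality about $P$ is a randomized event with two properties. It has probability at least $1-2e^{-L'}$ under $Q$, where $L'\ge1$. It has probability at most $\alpha$ under every $P$ that violates the inequality.

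For bounded $G$, Bernstein's inequality under $Q$ and Chebyshev's inequality under $P$ give a check for
$$|(P-Q)G|\lesssim\|G\|(L'/n)^{1/2}+\|G\|_\infty(L'/n+n^{-1/2}).\tag{S.10}$$

The next check uses two independent samples of Poisson$(n/4)$ sizes. We draw these sizes once. If their sum exceeds $n$, which has probability $o(1)$, the final test does not reject.

Lemma 2 is a Hellinger-type version of a total variation result of Diakonikolas et al. (2018). For constant $L'$, see Daskalakis, Kamath and Wright (2018). The square root of $L'$ is also familiar from adaptive testing (Spokoiny, 1996).

**Lemma 2.** *Map each observation, possibly at random, to one of $K$ labels, with probabilities $P_j$ and $Q_j$. There is a check for*
$$\mathfrak d^2:=\sum_j\frac{(P_j-Q_j)^2}{P_j+Q_j}\lesssim\frac{(KL')^{1/2}+L'}{n}.$$

*Proof.* Add empty labels so that $K\ge L'$, and put $\lambda=(L'/K)^{1/2}$. For one label, let $N,N'$ be its counts in the two samples, and let $\mu=nQ_j/4$, $\nu=nP_j/4$ and $D=\nu-\mu$. For a small constant $c_1\in(0,1)$, define
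$$a=\frac1{1+\mu},\qquad\theta=\frac{c_1\lambda(1+\mu)}{\mu+\lambda}\in[c_1\lambda,c_1],\qquad v=\theta\{e^{-a\mu}-(1-a)^N\}.$$
Sum over labels to form $S=\sum v(N'-\mu)$ and $W=\sum\mu v^2$. The check passes if $S-W<L'$. Since $|v|\le1$ implies $e^v-1-v\le v^2$, we have $E_Qe^{S-W}\le1$. Markov's inequality gives the first property.

Under $P$, put $z=e^{-a\mu}-e^{-a\nu}$, which has the sign of $D$. Then
$$Ev=\theta z,\qquad\operatorname{var}v\le\theta^2a^2\nu e^{-a\nu},\qquad\tfrac15\min(1,a|D|)\le|z|\le\min(1,a|D|).$$
With $A_j=\theta zD\ge0$, we claim that, for an absolute constant $C$,
$$(\mu+\nu)\theta^2z^2+(\mu+\nu)\operatorname{var}v+D^2\operatorname{var}v\le Cc_1(A_j+\lambda^2).\tag{S.11}$$

If $\nu\le2(\mu+\lambda)$, then $\theta a(\mu+\nu)\le3c_1\lambda$ and $a|D|\le2$, so $A_j\ge\theta aD^2/10$. The three terms are at most $3c_1A_j$, $9c_1^2\lambda^2$ and $30c_1A_j$.

Otherwise $\nu/2\le D\le\nu$, so $A_j\ge\theta\nu\min(1,a\nu)/20$. Each term is then at most $2\theta^2\nu\min(1,a\nu)$. This proves (S.11).

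Let $A=\sum_jA_j=E_PS$. By (S.11), $\operatorname{var}S+EW\le Cc_1(A+L')$. Suppose $A\ge4L'$. If $c_1$ is small enough, Chebyshev's and Markov's inequalities give $S\ge A/2$ and $W\le A/4$ with probability at least $1-\alpha$. The check then fails.

Finally, $A_j\ge(c_1\lambda/5)\min\{|D|,D^2/(\mu+\lambda)\}$. Considering $\mu+\nu\ge\lambda$ and $\mu+\nu<\lambda$ separately, we obtain
$$A_j\ge(c_1\lambda/10)\{D^2/(\mu+\nu)-\lambda\}.$$
Hence $A\ge4L'$ whenever $n\mathfrak d^2/4\ge(1+40/c_1)(KL')^{1/2}$. ∎

We use Lemma 2 at many resolutions, in the spirit of Do Ba et al. (2011). Fix $U=\beta^T\mathbf x$, a bounded function $F(\mathbf x,Y)$, and a partition of $\mathbb R^d$ into cubes and one outer cell. The label has three components, drawn independently given the observation:

* the cell containing $U$;
* an index in $\{0,\dots,q\}^d$, drawn with the tensor Bernstein weights of degree $q$ at the position of $U$ in its cube, and arbitrary on the outer cell;
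* a sign with mean $F/\|F\|_\infty$.

Let $H$ be a piecewise polynomial of degree at most $q$ that vanishes on the outer cell. Let $\bar H$ be the cellwise supremum of $|H|$. Expansion in the Bernstein basis shows that $H(U)F$ is the conditional mean of a function of the label bounded by $C\|F\|_\infty\bar H(U)$. By the Cauchy–Schwarz inequality,
$$|(P-Q)\{H(U)F\}|\lesssim\|F\|_\infty\,\mathfrak d\,\{(P+Q)\bar H^2\}^{1/2}.\tag{S.12}$$
Also, $P_j\le3Q_j+3(P_j-Q_j)^2/(P_j+Q_j)$. Every cellwise constant $\omega$ therefore satisfies
$$P\omega^2\le3Q\omega^2+3\mathfrak d^2\|\omega\|_\infty^2.\tag{S.13}$$

Put
$$\rho^2=L/n+(L^{1/2}/n)^{4t/(4t+d)}\lesssim r_n,\qquad\varrho(\delta)=\min\{1,\ \eta+(L\delta^{-d})^{1/4}n^{-1/2}\}.$$
From now on, replace $r_n$ by $r_n\log n$ if $t=d/4$.

**Lemma 3.** *Fix $\beta$, $F$ and $L'\asymp L$. There are $O(\log n)$ checks whose inequalities imply, for all $D$ in any fixed $t$-Hölder ball,*
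$$|(P-Q)\{D(U)F\}|\lesssim\|F\|_\infty\{\rho\|D(U)\|+r_n\}.$$

*Proof.* Assume $\|F\|_\infty=1$ and put $\delta=\rho^{1/t}$, so that $\varrho(\delta)\lesssim\rho$. For each $z\in\mathbb Z^d$ with $(1+|z|)^3\le1/\delta$, cut $z+[0,1)^d$ into equal cubes of side between $\delta(1+|z|)^2/2$ and $\delta(1+|z|)^2$. The rest of $\mathbb R^d$ is the outer cell. There are $O(\delta^{-d})$ cubes, and the normal density varies by a bounded factor on each.

Level $j$ halves the side of every cube $j$ times. With $\delta_j=2^{-j}\delta$, Lemma 2 checks that $\mathfrak d\lesssim\varrho(\delta_j)$ at that level. We stop when $2^{-jt}\le1/n$.

Let $\omega$ equal the $t$th power of the side on each level-zero cube, and one on the outer cell. Then $\omega(u)\lesssim\delta^t(1+|u|)^{3t}$ and $\omega\le1$. By (S.13), $(P+Q)\omega^2\lesssim\rho^2$. In particular, the outer cell contributes $O(\rho^2)$.

Let $D_j$ be the piecewise Taylor polynomial of $D$ at level $j$, set to zero on the outer cell. On the cubes, $|D-D_j|\lesssim2^{-jt}\omega$. Equivalence of norms on polynomials gives
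$$Q\bar D_0^2\lesssim QD_0^2\lesssim\|D(U)\|^2+\rho^2.$$
By (S.12) and (S.13), $D_0$ contributes $O\{\rho\|D(U)\|+\rho^2\}$.

By (S.12), $D_j-D_{j-1}$ contributes $O\{\delta_j^t\varrho(\delta_j)\}$, and
$$\sum_j\delta_j^t\varrho(\delta_j)\lesssim\eta\rho+\sum_j\delta_j^t\min\{1,(L\delta_j^{-d})^{1/4}n^{-1/2}\}.$$
For $t>d/4$, the terms of the last sum decrease geometrically, and it is $O(\rho^2)$. For $t<d/4$, they decrease geometrically on both sides of $\delta_j^d=L/n^2$, and it is $O\{(L/n^2)^{t/d}\}$. For $t=d/4$, it is $O(\rho^2\log n)$. The final remainder is $O(1/n)$. ∎

### S5. Proof of Theorem 2

Choose an $n^{-C}$-net of the $s$-sparse orthonormal matrices. For large $C$, replacing $\beta$ by its nearest net point changes $m(\beta^T\mathbf x)$ by at most $1/n$ when $\max_i|x_i|\le n$. Since $p\ge n$, the net has $e^{O(L)}$ points.

We run $O(\log n)$ checks per net point. With $L'$ a large multiple of $L$, all of them pass with $Q$-probability tending to one. As $n^{1/2}c\to\infty$, the power of Algorithm 1 tends to one.

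A null law that violates any checked inequality is rejected with probability at most $\alpha$. It remains to consider $P\in\mathcal N_n$ satisfying all of them. Let $m$ be its link and $\beta$ its net point, and put $U=\beta^T\mathbf x$ and $\Delta=m(U)-f_c$. Checking (S.10) for the indicator of $\{\max_i|x_i|>n\}$ gives
$$P|E_P(Y\mid\mathbf x)-m(U)|\lesssim n^{-1/2}+L/n.\tag{S.14}$$

The function $\bar f(u)=E_Q(f_c\mid U=u)=E_Qf_c\{\beta u+(I_p-\beta\beta^T)\mathbf x\}$ has derivatives bounded uniformly in $\beta$. Put $D=m-\bar f$ and $R=f_c-\bar f(U)$. Then
$$\Delta=D(U)-R,\qquad\|\Delta\|^2=\|D(U)\|^2+\|R\|^2.$$
The function $R$ depends on $P$ only through $\beta$. For bounded $F$ determined by $\beta$, Lemma 3 and the check (S.10) for $RF$ give
$$|(P-Q)(\Delta F)|\lesssim\|F\|_\infty(\rho\|\Delta\|+r_n).\tag{S.15}$$
We include these checks for $F=Y-f_c$ and for the entries of $\Psi$.

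The bound $\rho\|\Delta\|+r_n$ also holds for $|(P-Q)\Delta^2|$. To obtain it, expand the square, apply Lemma 3 to the pairs $(D^2,1)$ and $(D,R)$, and apply (S.10) to $R^2$.

Now $Q\{(Y-f_c)\Delta\}=0$, whereas $P\{(Y-f_c)\Delta\}=P\Delta^2+O(r_n)$ by (S.14). Therefore
$$\|\Delta\|^2=(P-Q)\{(Y-f_c)\Delta\}-(P-Q)\Delta^2+O(r_n)\lesssim\rho\|\Delta\|+r_n.$$
Together with (S.15), this yields
$$\|\Delta\|^2\lesssim r_n,\qquad|(P-Q)(\Delta F)|\lesssim\|F\|_\infty r_n.\tag{S.16}$$
We have not used $c/r_n\to\infty$ so far. Under that assumption, (S.16) gives
$$|(P-Q)(\Delta\Psi)|=o(c).\tag{S.17}$$

By (2.2) and (C4), $|Q(\Delta\Psi)|\ge\kappa c$. Equations (S.14) and (S.17) then imply $|P\{(Y-f_c)\Psi\}|\ge\kappa c-o(c)$. By Chebyshev's inequality, the rejection probability tends to zero uniformly over these $P$. The size is thus at most $\alpha$ for large $n$. ∎

### S6. Proof of Theorem 3(i)

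For $d\le2$ the claim follows from Corollary 1, so let $d\in\{3,4\}$. Lowering $t$, and enlarging $M$ if necessary, enlarges the null. We may therefore assume $t\le(d+2)/4$ without changing $\ell_*$. Then $q\le1$.

Since $r_n\lesssim\eta$, Theorem 2 covers those $n$ with $c>\eta\log n$. Assume $c\le\eta\log n$. We keep the checks of Section S5 and add further ones that imply (S.17). This is enough, because the bound in (S.14) is now $O(n^{-1/2})$. Write $\lesssim_*$ for an inequality up to a power of $\log n$.

*Step 1: locating the index.* Let $J_i$ be a column of $J(f_c)$ with $(I_p-\beta\beta^T)J_i\ne0$, and let $v$ be the unit vector in that direction. For $F=v^T\mathbf x\,\psi_i-\partial_v\psi_i$, integration by parts gives
$$Q(\Delta F)=-|(I_p-\beta\beta^T)J_i|.$$
Setting $F$ to zero where $|v^T\mathbf x|>\log n$ changes this by $o(1/n)$. For the truncated $F$, include the checks behind (S.16), and check (S.10) for $(Y-f_c)F$. With (S.14), they give $|Q(\Delta F)|\lesssim_*\eta$.

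Since $J(f_c)=(\beta_0,0)+O(c)$, we obtain $|(I_p-\beta\beta^T)\beta_0|\lesssim_*\eta$. Rotate the columns of $\beta$ by the orthogonal polar factor of $\beta^T\beta_0$, and rotate the argument of $m$ accordingly. Then $|\beta-\beta_0|\le h/\log n$ for a deterministic dyadic number $h$ with $\eta\le h\lesssim_*\eta$. The checks involving $U$ below are run for all rotated net points with this property.

Let $\mathcal E=\{|U_0|\le\log n,\ |U-U_0|\le h\}$. Checking (S.10) gives $(P+Q)(\mathcal E^c)\lesssim n^{-1/2}$. Decompose
$$\Delta=\{m(U)-m(U_0)\}+(m-m_0)(U_0)-cg.$$
By (S.10) for $g\Psi$, the last term contributes $o(c)$ to (S.17). For the other two, we use uniform dyadic grids covering $[-2\log n,2\log n]^d$, and telescope as in Lemma 3 until the remainder is $O(1/n)$.

*Step 2: the known index.* By (S.16),
$$\|(m-m_0)(U_0)\|\lesssim r_n^{1/2}+c+h^{\min(t,1)}\le n^{-\nu}$$
for some $\nu\in(0,1)$. Since $U_0$ is known, only $O(\log n)$ checks are needed in total, and we take $L'=\log n$ for them. At side $\delta$ they give $\mathfrak d\lesssim_*\delta^{-d/4}n^{-1/2}$.

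Start the telescoping at $\delta\asymp n^{-\nu/d}$, where the normal density varies by a bounded factor on each cube. By (S.12) and (S.13), the contribution from the grid is
$$\lesssim_*\delta^{-d/4}n^{-1/2}\big(n^{-\nu}+\delta^t+\delta^{-d/4}n^{-1/2}\big).$$
This is polynomially smaller than $n^{-1/2}$. The outer cell contributes $O(n^{-1/2})$.

*Step 3: the change of index.* Return to $L'\asymp L$, so that $\mathfrak d\lesssim_*\varrho(\delta)$ at side $\delta$. Let $m_\delta$ be the piecewise Taylor polynomial of $m$. Let $T_0$ be the polynomial used by $m_h$ on the cell of $U_0$. As $q\le1$,
$$m(U)-m(U_0)=(m-m_h)(U)-(m-m_h)(U_0)+\{m_h(U)-T_0(U)\}+\nabla m_h(U_0)^T(U-U_0).$$
Multiply by an entry of $\Psi1_{\mathcal E}$ and apply $P-Q$.

By telescoping and (S.12), the first two terms contribute $\lesssim_*\sum_{\delta\le h}\delta^t\varrho(\delta)\lesssim h^t\varrho(h)$.

For the third term, append the cell of $U_0$ to the label on $\mathcal E$, and a dummy symbol off $\mathcal E$. This multiplies the number of labels by a constant. Given both cells, the term is a polynomial in $U$ of size $O(h^t)$ throughout the cell of $U$. The proof of (S.12) shows that it contributes $\lesssim_*h^t\varrho(h)$.

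The fourth term vanishes if $t\le1$. Otherwise, telescope the piecewise constant functions $\nabla m_\delta(U_0)$ over $h\le\delta\le1$. Absorb the coordinates of $U-U_0$ into $F$, so that $\|F\|_\infty\lesssim h$. The contribution is $\lesssim_*h\sum_{h\le\delta\le1}\delta^{t-1}\varrho(\delta)$.

Since $t-1<d/4$, the four contributions together are
$$\lesssim_*\eta^2+\eta^{1+t}+n^{-1/2}L^{1/4}\eta^{t-d/4}.$$
The first term is polynomially smaller than $n^{-1/2}$ because $\ell<1/2$. The second is at most the third because $L\le\eta^{-d}$. The third equals
$$n^{-1/2}\,n^{\{2\ell-(1-\ell)(4t-d)\}/8+o(1)},$$
and $2\ell<(1-\ell)(4t-d)$ because $\ell<\ell_*$. Thus $|(P-Q)(\Delta\Psi)|=O(n^{-1/2})+o(c)$, which proves (S.17). ∎
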